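\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Jacobian Complexity of Non-Smooth Non-Convex Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

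\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of a smooth map $g$ and its Jacobian are needed to find a stationary point of $h(g(x))$, where $h$ is an arbitrary Lipschitz function. The answer depends on which subproblem can be solved for $h$. With the exact global proximal mapping of $h$, a $(\delta,\epsilon)$-Goldstein stationary point takes $\Theta(1/(\delta\epsilon^3))$ evaluations in high dimension, just as if the problem had no structure. The lower bound holds for all randomized algorithms, even if they make exponentially many proximal calls and $g$ has arbitrarily small curvature. With the prox-linear subproblem, the optimal number is $\Theta(1/\epsilon^2+\log\log(1/\delta))$ for $\delta=O(\epsilon)$. The method attaining this rate needs no convexity, regularity or error bound, and its output lies within distance $\delta$ of a point with a Fr\'echet subgradient of norm at most $\epsilon$. With the proximal mapping, this stronger guarantee has no dimension-free complexity bound at all.
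\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x):=h(g(x)),
\end{equation}
in which the map $g:\R^d\to\R^m$ is smooth and the function $h:\R^m\to\R$ is only Lipschitz continuous. Typically $g$ contains the model and the data, so we measure cost by the number of evaluations of $(g,\nabla g)$. We call this number the \emph{Jacobian complexity}.

Yao, Lin and Yang~\cite{YLY} studied \eqref{eq:prob} under two kinds of access to the outer function. Using the proximal mapping of $h$, they reach a \emph{chain-rule} $(\delta,\epsilon)$-stationary point in $O(1/(\delta\epsilon^2))$ iterations. Using prox-linear subproblems for the two parts of a difference-of-convex $h$, they reach a nearly critical point in $O(1/\epsilon^2)$ iterations. Both rates beat the black-box rate $O(1/(\delta\epsilon^3))$ for Goldstein stationarity. Both are obtained for relaxed targets, which can be met at a point where $f$ is locally linear with slope one. This leaves open whether the compositional structure helps to find stationary points of $f$ itself.

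We answer this question for both kinds of access. The table shows the Jacobian complexity for $\delta=\Theta(\epsilon)$, with the other parameters fixed and the dimension unrestricted.
\begin{center}
\begin{tabular}{lcc}
\hline
Target (Definition~\ref{def:targets}) & Proximal mapping of $h$ & Prox-linear subproblem\\
\hline
chain-rule stationary & $O(\epsilon^{-2})$ & $O(\epsilon^{-2})$\\
Goldstein stationary & $\Theta(\epsilon^{-4})$ & $\Theta(\epsilon^{-2})$\\
nearly stationary & unbounded & $\Theta(\epsilon^{-2})$\\
\hline
\end{tabular}
\end{center}

Our first main result (Theorem~\ref{thm:lower}) is that the proximal mapping gives no worst-case gain for Goldstein stationarity. Every randomized algorithm needs $\Omega(1/(\delta\epsilon^3))$ Jacobians, even if its number of proximal calls is exponential in the dimension. When $g$ is a known linear map, it needs that many calls to $h$. So the faster rate in~\cite{YLY} is possible only because the target was relaxed. The main tool is an extension of any Lipschitz function by one extra variable, chosen so that the global proximal mapping reveals no new coordinate at any step size.

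Our second main result (Theorems~\ref{thm:upper} and~\ref{thm:lower2}) is that the prox-linear subproblem removes almost the entire cost of non-smoothness and non-convexity. For every Lipschitz $h$, a nearly stationary point takes $O(1/\epsilon^2+\log\log(1/\delta))$ Jacobians, and both terms are necessary. This is a bound on evaluations of $g$. The subproblem is non-convex and can be expensive; Remark~\ref{rem:cost} lists cases where it is tractable.

\section{Related Works}

\textbf{Lipschitz optimization.} Goldstein stationary points~\cite{Goldstein} can be found with $O(1/(\delta\epsilon^3))$ gradients~\cite{Zhang,CMO}. Kornowski~\cite{Kor} proved a matching lower bound for zero-respecting algorithms, in the same parameter range as Theorem~\ref{thm:lower}. Kornowski and Shamir~\cite{KS} showed that near stationarity has no dimension-free complexity bound. These lower bounds concern local oracles, whereas a proximal mapping solves a global problem. Indeed, if $g$ is the identity, one proximal call with a large step size returns an $\epsilon$-stationary point.

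\textbf{Prox-linear methods.} For convex $h$, the rate $O(1/\epsilon^2)$ is well known~\cite{CGT,DP}. Non-convex outer functions are treated in~\cite{LW,DIL}. The closest result to Theorem~\ref{thm:upper} is that of Drusvyatskiy, Ioffe and Lewis~\cite{DIL}, who show that a short step implies near stationarity. Together with the usual descent argument, this gives $O(1/\epsilon^2+1/\delta^2)$ evaluations. Double-logarithmic rates are classical under sharpness and regularity conditions~\cite{BF}, which we do not assume. Our method accumulates quadratic terms as in the Borwein--Preiss principle~\cite{BP} and in recursive regularization~\cite{AZ}, here with weights that grow doubly exponentially.

\textbf{Lower-bound techniques.} We use randomly rotated chain functions~\cite{NY,CDHS}. Flat regions that hide coordinates from a \emph{convex} proximal oracle appear in~\cite{WS}. The division of our chain into $\Theta(1/(\delta\epsilon))$ blocks of length $\Theta(1/\epsilon^2)$ follows~\cite{Kor}, although the function is different. The extension in Lemma~\ref{lem:ext} is a variant of sup-convolution~\cite{LL}.

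\section{Notations and Preliminaries}
Norms are Euclidean for vectors and operator norms for matrices. We write $\partial$ for the Clarke subdifferential and $\hat\partial$ for the Fr\'echet subdifferential, so that $\hat\partial\phi\subset\partial\phi$. For $\mu>0$, the minimum of $h(\cdot)+\frac1{2\mu}\|\cdot-p\|^2$ is $h_\mu(p)$, and its set of minimizers is $\prox_{\mu h}(p)$.

The projection of $s\in\R$ onto $[-t,t]$ is $[s]_t$. For $v\in\R^n$, let $T_kv=(v_1,\dots,v_k,0,\dots,0)$. We fix an even $C^\infty$ function $\chi:\R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals one outside $(-1,1)$.

For a locally Lipschitz function $\phi$, define the residuals
\[
\sG_\delta\phi(x)=\dist\Big(0,\conv\bigcup_{\|y-x\|\le\delta}\partial\phi(y)\Big),\qquad
\sN_\delta\phi(x)=\dist\Big(0,\bigcup_{\|y-x\|\le\delta}\partial\phi(y)\Big).
\]
Clearly $\sG_\delta\phi\le\sN_\delta\phi$. If a unit vector $e$ satisfies $\langle\nabla\phi,e\rangle\le-a$ almost everywhere on a ball about $x$ of radius larger than $\delta$, then $\sG_\delta\phi(x)\ge a$.

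The following assumption is in force throughout.
\begin{assumption}\label{asm:base}
The function $h$ is $L_h$-Lipschitz and bounded below. The Jacobian $\nabla g$ is $\beta$-Lipschitz. The initial point is $0$, and $f(0)-\inf f\le\Delta$.
\end{assumption}
An \emph{inner call} at $x$ returns $g(x)$ and $\nabla g(x)$. With $\rho:=L_h\beta$, Taylor's formula gives
\begin{equation}\label{eq:model}
|f(y)-f(y;x)|\le\frac\rho2\|y-x\|^2,\qquad f(y;x):=h\big(g(x)+\nabla g(x)(y-x)\big).
\end{equation}

\section{Outer Function with Easy Proximal Mapping}\label{sec:prox}
This section works under the following additional assumption.
\begin{assumption}\label{asm:prox}
The map $g$ is $L_g$-Lipschitz, and $L:=L_hL_g$. The function $h$ is accessed through \emph{outer calls}. Given any $p\in\R^m$ and $\mu>0$, an outer call returns the whole set $\prox_{\mu h}(p)$, together with the value, the subdifferential and the Dini directional derivatives of $h$ at $p$.
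\end{assumption}
By \eqref{eq:model}, one inner call and one outer call determine $\nabla f(x)$ wherever it exists. The method of~\cite{CMO} therefore finds $x$ with $\E\,\sG_\delta f(x)\le\epsilon$ using $O(\Delta L^2/(\delta\epsilon^3))$ calls of each kind. The paper~\cite{YLY} also assumes that $g$ is bounded; see Remark~\ref{rem:bounded}.

\subsection{Targeted solution}
\begin{definition}\label{def:targets}
A point $x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if $\sG_\delta f(x)\le\epsilon$, and \emph{$(\delta,\epsilon)$-nearly stationary} if $\sN_\delta f(x)\le\epsilon$. Following~\cite{YLY}, it is \emph{chain-rule $(\delta,\epsilon)$-stationary} if $\|\nabla g(x)^\top\xi\|\le\epsilon$ for some $\xi\in\conv\bigcup_{\|y-g(x)\|\le\delta}\partial h(y)$.
\end{definition}

\begin{remark}
The first two notions depend only on $f$. The third also depends on the values of $h$ off the range of $g$. For example, take $g(x)=(x,0)$ and $h(s,z)=\max\{s-[s]_{|z|},-1\}$. Then $0$ is chain-rule $(0,0)$-stationary, although $f(x)=x$ for all $x\ge-1$.
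\end{remark}

\subsection{Hard instances and lower bound}
We first show how to turn a function that is hard for local oracles into a hard instance of \eqref{eq:prob}. We then apply this to two functions, one for each residual.

\begin{definition}\label{def:chain}
Let $\sR\in\{\sG,\sN\}$ and $\tau,\lambda\in(0,1/10]$. A $1$-Lipschitz function $F:\R^n\to[-M,M]$ is a \emph{chain for $\sR$} if
\begin{itemize}
\item[(C1)] $F(v)=F(T_iv)$ whenever $|v_l|\le\tau$ for all $l\ge i$;
\item[(C2)] on the set $\{|v_i|>2\}$, $F$ is locally independent of $v_i$, for each $i$;
\item[(C3)] $\sR_{1/20}F(v)\ge2\lambda$ whenever $|v_n|\le\tau$.
\end{itemize}
\end{definition}

The next lemma is what neutralizes the proximal mapping. It perturbs $F$ so that the gain from using new coordinates is at most quadratic in their size.

\begin{lemma}\label{lem:ext}
Let $F:\R^n\to[-M,M]$ be $1$-Lipschitz. Put $F_0=F$ and
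\[
F_\eta(v)=\max_{0\le l\le n}\Big\{F(T_lv)-\frac{\|v-T_lv\|^2}{2\eta}\Big\}\qquad(\eta>0).
\]
Then $|F_\eta|\le M$, and $F_\eta(v)$ is $3$-Lipschitz in $v$ and $2$-Lipschitz in $\eta\ge0$. Moreover,
\begin{equation}\label{eq:trunc}
F_\eta(T_kv)\le F_\eta(v)+\frac{\|v-T_kv\|^2}{2\eta}\qquad\text{for all }k\text{ and all }\eta>0.
\end{equation}
\end{lemma}
\begin{proof}
The term $l=n$ equals $F(v)$, and every term is at most $\min\{M,F(v)+\eta/2\}$. This gives the bound on $|F_\eta|$ and continuity at $\eta=0$. An active index $l$ satisfies
\[
\frac{\|v-T_lv\|^2}{2\eta}\le F(T_lv)-F(v)\le\|v-T_lv\|,
\]
so $\|v-T_lv\|\le2\eta$. Hence each active term has subgradients of norm at most $3$ in $v$ and at most $2$ in $\eta$, which proves the Lipschitz bounds. At $T_kv$, the maximum is attained by some $l\le k$. For this $l$ we have $\|v-T_lv\|^2=\|v-T_kv\|^2+\|T_kv-T_lv\|^2$, and \eqref{eq:trunc} follows.
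\end{proof}

\textbf{The construction.} Fix a chain $F$ and $\beta>0$. Let $U=[u_1,\dots,u_n]\in\R^{d\times n}$ have orthonormal columns, and set $R=\max\{4M,100\sqrt n\}$. Define $\Gamma:\R^n\to[0,1]^n$ by
\[
\Gamma_1=1,\qquad\Gamma_i(v)=1-\prod_{l=i-1}^n\big(1-\chi(v_l/\tau)\big)\quad(i\ge2).
\]
This map has two properties:
\begin{align}
\Gamma_i(v)<1&\ \Longrightarrow\ i\ge2\text{ and }|v_l|<\tau\text{ for all }l\ge i-1,\label{eq:G1}\\
|v_l|\le\tau/2\text{ for all }l>k&\ \Longrightarrow\ \Gamma(v)=\Gamma(T_kv)\text{ and }\Gamma_i(v)=0\text{ for }i>k+1.\label{eq:G2}
\end{align}
For a small $\kappa>0$, we define an inner map and thresholds $t_i(y)\in[0,\kappa]$ in two versions.
\begin{itemize}
\item[(A)] Here $y=(x,w,z)\in\R^d\times\R^d\times\R$. The threshold $t_i(y)$ is the projection of $2\kappa-\langle u_i,w\rangle$ onto $[0,\kappa]$, and
\[
g(x)=\Big(x,\ 2\kappa\big(1-\chi(\|x\|/(4R))\big)\,U\,\Gamma(U^\top x),\ 0\Big).
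\]
\item[(B)] Here $y=(x,z)\in\R^d\times\R$, and we read $w$ as $0$ below. We set $g(x)=(x,0)$ and
\[
t_i(y)=\min\Big\{\kappa,\ \kappa\big(1-\Gamma_i(U^\top x)\big)+\frac{|z|}{3\sqrt n}\Big\}.
\]
\end{itemize}
In both versions, let
\begin{align}
D_i(y)&=\langle u_i,x\rangle-[\langle u_i,x\rangle]_{t_i(y)},\qquad W(y)=\max\{\|x\|-R,\ \|w\|-R,\ |z|-2M\},\notag\\
h(y)&=\lambda\|x\|+\max\big\{F_{|z|}(D(y)),\ W(y)\big\}-8\min\{|z|,4M\}.\label{eq:h}
\end{align}
The last term of \eqref{eq:h} pushes every proximal point away from $z=0$, into the region where \eqref{eq:trunc} applies. The thresholds hide small coordinates from $h$. In version (A), switching off the $i$th threshold requires knowing $u_i$, which only an inner call supplies.

Choose $\kappa\le\tau/(200\sqrt n)$ so small that $\kappa\Gamma$ is $1/2$-Lipschitz and the middle block of $g$ in (A) is $1$-Lipschitz with a $\beta$-Lipschitz Jacobian. We can take $1/\kappa$ polynomial in $n$, $1/\tau$ and $1/\beta$, and independent of $d$. Then $t$ is $1$-Lipschitz, and $D$ and $g$ are $2$-Lipschitz. By Lemma~\ref{lem:ext}, $h$ is $17$-Lipschitz and $h\ge-33M$.

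\begin{lemma}\label{lem:f}
In both versions,
\begin{equation}\label{eq:f}
f(x)=h(g(x))=\lambda\|x\|+\max\{F(U^\top x),\ \|x\|-R\}.
\end{equation}
Moreover, $\sR_{1/20}f(x)\ge\lambda/2$ whenever $\|x\|\ge R/2$ or $|\langle u_n,x\rangle|\le\tau$.
\end{lemma}
\begin{proof}
On the range of $g$ we have $z=0$ and $\|w\|\le1$, so the last two terms of $W$ are below $-M$. If $\|x\|>2R$, the term $\|x\|-R$ dominates in both \eqref{eq:h} and \eqref{eq:f}. Let $\|x\|\le2R$ and $v=U^\top x$. Then $t_i(g(x))=0$ whenever $\Gamma_i(v)=1$. If this holds for all $i$, then $D=v$. Otherwise, take the first $i$ with $\Gamma_i(v)<1$. We have $T_{i-1}D=T_{i-1}v$, and \eqref{eq:G1} gives $|D_l|\le|v_l|<\tau$ for $l\ge i-1$. So $F(D)=F(v)$ by (C1), which proves \eqref{eq:f}.

Suppose $\|x\|<R/2$ and $|\langle u_n,x\rangle|\le\tau$. Within distance $1/10$ of $x$ we have $f=F(U^\top\cdot)+\lambda\|\cdot\|$. By (C3), the residual is at least $2\lambda-\lambda$.

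Suppose $\|x\|\ge R/2\ge50\sqrt n$. Put $v=U^\top x$ and $\hat x=x-\sum_{|v_i|\le3}v_iu_i$, so that $\|x-\hat x\|\le3\sqrt n$. Consider the direction $-\hat x/\|\hat x\|$ at points within distance $1/10$ of $x$. It leaves $F(U^\top\cdot)$ unchanged by (C2), and it decreases the norm at rate at least $1/2$. So it decreases $f$ at rate at least $\lambda/2$.
\end{proof}

Let $h^k$ and $g^k$ be given by the same formulas with $u_{k+1},\dots,u_n$ replaced by zero. Let $P_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$, and put $\alpha=\kappa/(8R)$. We call $b\in\R^d$ \emph{$k$-blind} if
\[
|\langle u_i,b\rangle|\le\alpha\|P_{i-1}b\|\qquad\text{for all }i>k.
\]

\begin{lemma}\label{lem:blind}
Put $k'=k$ in version (A) and $k'=k+1$ in version (B). If the $x$- and $w$-blocks of $p$ are $k$-blind, then $h=h^{k'}$ near $p$, and
\[
\prox_{\mu h}(p)=\prox_{\mu h^{k'}}(p)\qquad\text{for every }\mu>0.
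\]
In version (A), $g=g^{k+1}$ near every $k$-blind point.
\end{lemma}
\begin{proof}
A $k$-blind vector $b$ with $\|b\|\le4R$ has $|\langle u_i,b\rangle|\le\kappa/2$ for $i>k$. The claim about $g$ now follows from \eqref{eq:G2}, since the middle block of $g$ vanishes for $\|x\|\ge4R$.

Let $\mathcal C=\{W<2M\}$. On $\mathcal C$ we have $\|x\|,\|w\|<2R$ and $|z|<4M$. Near any point outside $\mathcal C$, the term $W$ dominates in \eqref{eq:h}, so $h=h^{k'}$ there. If $p\in\mathcal C$, then near $p$ we have $t_i=\kappa$ and $D_i=0$ for $i>k'$, and the other thresholds are the same for $h$ and $h^{k'}$. In version (B) this uses \eqref{eq:G2}. Thus $h=h^{k'}$ near $p$.

For the proximal sets, it suffices to show that $h=h^{k'}$ at every point of either set. The two minimum values then agree, and so do the minimizers. Let $y=(x,w,z)\in\prox_{\mu h}(p)$. We may assume $y\in\mathcal C$.

\emph{Step 1: $|z|\ge5\mu$.} Since $h$ is even in $z$, we have $zp_z\ge0$. Increase $|z|$, moving toward $p_z$ if $z=0$ and $p_z\neq0$. The maximum in \eqref{eq:h} is $3$-Lipschitz in $|z|$, because the subscript contributes $2$ and the thresholds contribute at most $3\cdot\frac13$. So $h$ decreases at rate at least $5$. The quadratic term increases at rate at most $|z|/\mu$, and optimality gives the claim.

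\emph{Step 2: a comparison point.} We define $y'$ with the same $z$. For each block $b\in\{x,w\}$, let $a$ be the corresponding block of $p$, and set
\[
b'=(I-P_{k'})b+sP_{k'}a,\qquad s=\min\{1,\|P_{k'}b\|/\|P_{k'}a\|\},
\]
with $s=1$ if $P_{k'}a=0$. Then $\|b'\|\le\|b\|$, and $|\langle u_i,b'\rangle|\le\alpha\|b\|<\kappa$ for $i>k'$. By Cauchy--Schwarz,
\[
\langle b-b',b'-a\rangle=(s-1)\langle P_{k'}b-sP_{k'}a,P_{k'}a\rangle\ge0.
\]
Therefore
\begin{equation}\label{eq:pyth}
\|y'-p\|^2\le\|y-p\|^2-\|y-y'\|^2.
\end{equation}

\emph{Step 3: $D(y')=T_{k'}D(y)$ and $h(y')=h^{k'}(y')$.} In version (A), both identities follow at once from Step 2. In version (B), suppose first that $\mu\ge\kappa\sqrt n$. By Step 1, all thresholds equal $\kappa$ at both $y$ and $y'$, and the identities follow again. If $\mu<\kappa\sqrt n$, then
\[
\|y'-p\|\le\|y-p\|\le34\mu\le\tau/4.
\]
In particular, the $x$-block of $p$ has norm at most $4R$. Hence $|\langle u_i,x\rangle|$ and $|\langle u_i,x'\rangle|$ are at most $\tau/2$ for $i>k$. By \eqref{eq:G2}, the thresholds are the same at $y$ and $y'$, are the same for $h$ and $h^{k'}$, and equal $\kappa$ for $i>k'$. This gives both identities.

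\emph{Step 4: $y=y'$.} The terms $\|x\|$ and $W$ do not increase from $y$ to $y'$. By \eqref{eq:trunc} and Steps 1 and 3,
\[
h(y')\le h(y)+\frac{\|D(y)-D(y')\|^2}{2|z|}\le h(y)+\frac{2}{5\mu}\|y-y'\|^2.
\]
By \eqref{eq:pyth}, the proximal objective at $y'$ is then smaller than at $y$ by at least $\|y-y'\|^2/(10\mu)$. So $y=y'$, and $h(y)=h^{k'}(y)$. The same four steps apply to a point of $\prox_{\mu h^{k'}}(p)$.
\end{proof}

\begin{proposition}\label{prop:transfer}
There is $d_0$, polynomial in $n$, $M$, $1/\tau$ and $1/\beta$, such that the following holds for $d\ge d_0$ and uniformly random $U$. Suppose a randomized algorithm makes
\begin{itemize}
\item fewer than $n$ inner calls and at most $e^{d/d_0}$ outer calls in version (A), or
\item fewer than $n$ outer calls in version (B).
\end{itemize}
Then its output $\hat x$ satisfies $\sR_{1/20}f(\hat x)\ge\lambda/2$ with probability at least $9/10$.
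\end{proposition}
\begin{proof}
Fix the random seed of the algorithm, and simulate it with a counter $k$ that starts at $0$. In version (A), answer outer calls from $h^k$. Answer each inner call from $g^{k+1}$, and then increase $k$ by one. In version (B), $g$ is known. Answer each outer call from $h^{k+1}$, and then increase $k$ by one. Treat the output as a last query. The counter never exceeds $n-1$.

Fix an index $i$ and a block $b\in\R^d$ of the $j$th query. The vectors $u_1,\dots,u_{i-1}$ determine whether $k<i$ at that query, and if so they determine $b$. Given these vectors, $u_i$ is uniform on the unit sphere of their orthogonal complement. The standard bound on spherical caps gives
\[
\Pr\big(k<i\text{ and }|\langle u_i,b\rangle|>\alpha\|P_{i-1}b\|\big)\le2e^{-(d-n)\alpha^2/2}.
\]
So every query is $k$-blind for the current $k$, except with probability
\[
4n\,(e^{d/d_0}+n)\,e^{-(d-n)\alpha^2/2}.
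\]
This is at most $1/10$ if $d_0=Cn/\alpha^2$ with a large universal constant $C$. When all queries are blind, Lemma~\ref{lem:blind} shows by induction that the simulated run equals the true run. Then $|\langle u_n,\hat x\rangle|\le\alpha\|\hat x\|$, so Lemma~\ref{lem:f} applies to $\hat x$.
\end{proof}

It remains to construct the chains.

\begin{lemma}\label{lem:chainG}
For integers $N\ge2$ and $1\le S\le N$, there is a chain for $\sG$ with
\[
n=SN,\qquad M=\frac S{\sqrt N},\qquad\lambda=\frac1{10\sqrt N},\qquad\tau=\frac1{80SN^{3/2}}.
\]
\end{lemma}
\begin{proof}
Let $\theta=1/(40S)$ and $\gamma=\theta/N$. Split $v$ into consecutive blocks $v^1,\dots,v^S\in\R^N$, and write $a_j=v^j_N$. Within block $j$, set $b_i=\sqrt Nv^j_i$ for $i<N$ and $b_N=a_j$, and define
\[
c_1=b_1,\qquad c_i=b_i+[c_{i-1}-b_i]_{i\gamma}\quad(2\le i\le N),\qquad\tilde a_j=c_N.
\]
Thus $c_i$ is the projection of $c_{i-1}$ onto $[b_i-i\gamma,b_i+i\gamma]$. We use four facts.
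\begin{itemize}
\item[(i)] $|\tilde a_j-a_j|\le\theta$.
\item[(ii)] $\tilde a_j$ is a continuous selection of the functions $b_1$ and $b_i\pm i\gamma$, so it is $\sqrt N$-Lipschitz.
\item[(iii)] Along $e=(N^{-1/2},\dots,N^{-1/2},1)$, all $b_i$ increase at rate one, and hence so does $\tilde a_j$.
\item[(iv)] If $|v^j_l|\le\tau$ for all $l\ge i$, then $\tilde a_j=c_i$. Indeed, $|b_l|\le\gamma/2$ for these $l$, so $|c_i|\le(i+\frac12)\gamma$ and $c_i$ lies in all later intervals.
\end{itemize}
Let $\zeta(a)$ be $0$ for $|a|\le0.3$, $1$ for $|a|\ge0.7$, and linear in $|a|$ in between. Put $\pi_j=\min_{l<j}\zeta(a_l)-\min_{l\le j}\zeta(a_l)$, where an empty minimum is $1$. The weights $\pi_j$ are non-negative and $5$-Lipschitz, and their sum is at most one. Define
\[
H(v)=-\sum_{j=1}^S\big([a_j]_1-[a_j]_\theta\big)-\sum_{j=1}^S\pi_j\,[\tilde a_j]_{2\theta},\qquad F=\frac{H}{3\sqrt N}.
\]
Differentiating the weights contributes at most $10S\theta=1/4$ to $\|\nabla H\|$. Hence $\|\nabla H\|\le\sqrt S+\sqrt N+1/4\le3\sqrt N$ almost everywhere. Also $|F|\le M$.

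For (C1), let the index $i$ lie in block $j$. For $l\ge j$ we have $|a_l|\le\theta$, so these terms of the first sum vanish and $\zeta(a_l)=0$. Thus $\pi_l=0$ for $l>j$, and (iv) finishes the argument. For (C2), if $|a_j|>2$, then $[a_j]_1$, $[a_j]_\theta$, $\zeta(a_j)$ and $[\tilde a_j]_{2\theta}$ are locally constant. If another coordinate of block $j$ has modulus above $2$, it is not selected in (ii) while $|\tilde a_j|<1$.

For (C3), take the first $j$ with $|a_j|<0.8$. It exists because $a_S=v_n$. We work on the open ball of radius $1/10$ about $v$.

If $|a_j|\ge0.2$ at $v$, then $0.1<|a_j|<0.9$ on the ball, and $[\tilde a_j]_{2\theta}$ is constant there by (i). So $\partial H/\partial a_j\le-3/4$ almost everywhere on the ball.

If $|a_j|<0.2$ at $v$, then $\pi_j=1$ on the ball and the other weights vanish. By (iii), the derivative of $H$ along $e$ in block $j$ is, almost everywhere,
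\[
-\mathbf 1\{|a_j|>\theta\}-\mathbf 1\{|\tilde a_j|<2\theta\}.
\]
By (i), this is at most $-1$ almost everywhere. Since $\|e\|\le\sqrt2$, both cases give $\sG_{1/20}F(v)\ge1/(3\sqrt{2N})\ge2\lambda$.
\end{proof}

\begin{lemma}\label{lem:chainN}
For every $n$, there is a chain for $\sN$ with $M=1$, $\lambda=1/10$ and some $\tau>0$.
\end{lemma}
\begin{proof}
Let $\theta>0$ be small, and put $\chi_i=\chi(v_i/\theta^i)$ and $\sigma(s)=\int_0^s\sqrt{1-\chi^2}$. Take an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, such that $\psi'(s)=1$ for $\theta^n/2\le|s|\le1$, and $\psi'(s)=0$ for $|s|\le\theta^n/4$ and for $|s|\ge2$. Define
\[
-3F(v)=\psi(v_n)+\sum_{i=1}^n\theta^i\sigma(v_i/\theta^i)\prod_{l<i}\chi_l.
\]
This function is $C^1$. It satisfies (C1) with $\tau=\theta^n/4$, and it satisfies (C2). As $\theta\to0$, the sum tends to zero uniformly, and its gradient is uniformly $o(1)$-close to the vector $\omega\ge0$ given by
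\[
\omega_i=\sqrt{1-\chi_i^2}\prod_{l<i}\chi_l,\qquad\|\omega\|^2=1-\prod_{l\le n}\chi_l^2.
\]
So for small $\theta$, $F$ is $1$-Lipschitz and $|F|\le1$. If $|v_n|\le\theta^n/2$, then $\|\omega\|=1$. If $\theta^n/2\le|v_n|\le1$, then $\psi'(v_n)=1$. Since $\psi'\ge0$ and $\omega\ge0$, we get $\|\nabla F\|\ge1/3-o(1)$ on $\{|v_n|\le1\}$, which gives (C3).
\end{proof}

We can now state the lower bound.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $L_h,L_g,\beta,\Delta,\delta,\epsilon>0$ satisfy $\epsilon\le c\min\{L,\Delta/\delta,\delta L^2/\Delta\}$, and put
\[
T=\frac{c\,\Delta L^2}{\delta\epsilon^3}.
\]
There is $d_0$, polynomial in $L/\epsilon$ and $L_g/(\beta\delta)$, such that for every $d\ge d_0$ each of the following holds for some distribution over instances satisfying Assumptions~\ref{asm:base} and~\ref{asm:prox}.
\begin{itemize}
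\item[(a)] With $m=2d+1$, every randomized algorithm that makes at most $T$ inner calls and at most $e^{d/d_0}$ outer calls returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at most $1/10$.
\item[(b)] With the known map $g(x)=\frac{L_g}{2}(x,0)\in\R^{d+1}$, the same holds for every randomized algorithm that makes at most $T$ outer calls.
\end{itemize}
If instead $\epsilon\le L/700$ and $\delta\le\Delta/(20L)$, then (a) and (b) hold for $(\delta,\epsilon)$-nearly stationary points with \emph{every} finite $T$ and a sufficiently large $d_0$. All these instances satisfy the stronger gap condition $h(g(0))-\inf h\le\Delta$ used in~\cite{YLY}.
\end{theorem}
\begin{proof}
Put $s=20\delta$, and carry out the construction with Jacobian Lipschitz constant $2s\beta/L_g$. Rescale the resulting pair to
\[
x\mapsto\frac{L_gs}2\,g(x/s),\qquad y\mapsto\frac{Ls}{34}\,h\Big(\frac{2y}{L_gs}\Big).
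\]
The new pair has constants $L_g$, $\beta$ and $L_h$, and its oracles are equivalent to the old ones. Before rescaling, $h(g(0))-\inf h\le34M$. After rescaling, this gap is at most $20L\delta M$. By Proposition~\ref{prop:transfer}, if $T<n$, then the output has $\sR_\delta$-residual at least $L\lambda/68$ with probability at least $9/10$.

For Goldstein stationarity, use Lemma~\ref{lem:chainG} with
\[
N=\Big\lfloor\Big(\frac L{700\epsilon}\Big)^2\Big\rfloor,\qquad S=\Big\lfloor\frac{\Delta\sqrt N}{20L\delta}\Big\rfloor.
\]
For small $c$ we have $N\ge2$, $1\le S\le N$ and $SN>T$. The gap is at most $\Delta$, and the residual is at least $L/(680\sqrt N)>\epsilon$.

For near stationarity, use Lemma~\ref{lem:chainN} with any $n>T$. The gap is at most $20L\delta\le\Delta$, and the residual is at least $L/680>\epsilon$.
\end{proof}

\begin{remark}\label{rem:bounded}
In version (A), only the first block of $g$ is unbounded. We may replace it by a smooth radial truncation that is the identity on a sufficiently large ball. This reveals nothing about $U$, and it changes $f$ only where $f>f(0)$ both before and after the change. So part (a) also holds with $g$ bounded independently of $d$, provided the output must satisfy $f(\hat x)\le f(0)$.
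\end{remark}

\subsection{Algorithms and convergence analysis}
Theorem~\ref{thm:lower}(a) depends on both the target and the high dimension. Extra outer calls do save Jacobians if either is relaxed.

\begin{proposition}\label{prop:chain}
A chain-rule $(\delta,\epsilon)$-stationary point can be found with
\[
O\Big(1+\frac{\rho\Delta}{\epsilon^2}+\frac\Delta\epsilon\sqrt{\frac\beta\delta}\Big)
\]
inner calls and a dimension-free, polynomial number of outer calls.
\end{proposition}
\begin{proof}
We run the smoothing method of~\cite{YLY} on a frozen linearization. Set
\[
\mu=\min\Big\{\frac\delta{2L_h},\frac\Delta{L_h^2}\Big\},\qquad r=\min\Big\{\frac\epsilon{4\rho},\sqrt{\frac\delta\beta}\Big\},\qquad K=\Big\lceil\frac{2rL_g^2}{\mu\epsilon}\Big\rceil.
\]
At a center $x$, put $J=\nabla g(x)$ and $b(y)=g(x)+J(y-x)$, and start from $y=x$. Take $v\in\prox_{\mu h}(b(y))$ and $\xi=(b(y)-v)/\mu$. Then $\xi\in\partial h(v)$, so $\|\xi\|\le L_h$. If $\|J^\top\xi\|\le\epsilon/2$, return $y$. Otherwise move $y$ a distance $r/K$ along $-J^\top\xi$. After $K$ moves, make $y$ the new center.

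Since $h_\mu(b')\le h_\mu(b)+\langle\xi,b'-b\rangle+\|b'-b\|^2/(2\mu)$, each move decreases $h_\mu(b(y))$ by at least $r\epsilon/(4K)$. As $h_\mu$ is $L_h$-Lipschitz, each change of center decreases $h_\mu\circ g$ by at least $r\epsilon/4-\rho r^2/2\ge r\epsilon/8$. Because $0\le h-h_\mu\le\Delta/2$, there are at most $12\Delta/(r\epsilon)$ changes. The returned point satisfies
\[
\|v-g(y)\|\le\mu L_h+\beta r^2/2\le\delta,\qquad\|\nabla g(y)^\top\xi\|\le\epsilon/2+\rho r\le\epsilon.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dim}
For $\epsilon\le L$, a $(\delta,\epsilon)$-Goldstein stationary point can be found with probability at least $9/10$ using
\[
O\Big(\frac\Delta{\delta\epsilon}+\frac{\sqrt d\,\rho\Delta}{\epsilon^2}+\frac L\epsilon\Big)
\]
inner calls and a number of values of $h$ that is polynomial in $d$ and in this bound.
\end{proposition}
\begin{proof}
Let $r=\min\{\delta/2,\epsilon/(32\rho\sqrt d)\}$, and let $\bar f$ be the average of $f$ over balls of radius $r$. At a center $x$ and for $\|v\|\le1$, the divergence theorem gives
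\[
A(v):=\int_0^1\nabla\bar f(x+trv)\,dt=\frac dr\,\E\big[(f(x+trv+r\omega)-f(x))\,\omega\big],
\]
where $t$ is uniform on $[0,1]$ and $\omega$ is uniform on the unit sphere. The vector $A(v)$ is an average of gradients of $f$ within distance $\delta$ of $x$, and $\bar f(x+rv)-\bar f(x)=r\langle A(v),v\rangle$. For unit vectors $e$ we have $\E|\langle\omega,e\rangle|\le d^{-1/2}$. So by \eqref{eq:model}, replacing $f$ with $f(\cdot;x)$ changes the right side by at most $2\rho r\sqrt d\le\epsilon/16$. Each sample has norm at most $2dL$. Hence polynomially many values of $h$ give estimates $\hat A(v)$ that, with probability at least $9/10$, all have error at most $\epsilon/8$.

We now use a descent-or-certificate loop in the style of~\cite{Zhang}. Start with $s_0=0$, and let $v_j=-s_j/\|s_j\|$, or $v_j=0$ if $s_j=0$. If $\langle\hat A(v_j),v_j\rangle\le-\epsilon/4$, restart at the center $x+rv_j$. This decreases $\bar f$ by at least $r\epsilon/8$, so it happens at most $8(\Delta+Lr)/(r\epsilon)$ times. Otherwise set $s_{j+1}=s_j+\hat A(v_j)$. Then $\|s_{j+1}\|^2\le(\|s_j\|+\epsilon/4)^2+4L^2$, and induction gives $\|s_j\|\le j\epsilon/4+2L\sqrt j$. Once $j\ge16L^2/\epsilon^2$, we return $x$, which satisfies $\sG_\delta f(x)\le\|s_j\|/j+\epsilon/8\le\epsilon$.
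\end{proof}

For $\delta=\epsilon$, Proposition~\ref{prop:dim} beats the black-box rate whenever $d=o(\epsilon^{-4})$. A polynomially large dimension is therefore necessary in Theorem~\ref{thm:lower}(a). We do not determine the optimal dependence on $d$ below $d_0$.

\section{Outer Function with Easy Prox-Linear Subproblem}
In this section $g$ need not be Lipschitz, and the following replaces Assumption~\ref{asm:prox}.
\begin{assumption}\label{asm:pl}
For any $A$, $b$, $p$ and $\mu>0$, the function $h(Ay+b)+\frac1{2\mu}\|y-p\|^2$ can be minimized over $y$ to any prescribed additive error.
\end{assumption}
This is the subproblem used in~\cite[Section 5]{YLY}, applied here to the whole outer function. The target is a point within distance $\delta$ of some $\hat x$ with $\dist(0,\hat\partial f(\hat x))\le\epsilon$. Such a point is nearly stationary, and hence Goldstein stationary.

\subsection{Algorithm and convergence analysis}
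Let $q$ be a sum of terms $\frac a2\|\cdot-p\|^2$ with $a\ge0$, and let $\Lambda\ge4\rho$. We write $\textsc{Step}(x,q,\Lambda,\eta)$ for any point that minimizes
\[
f(\cdot;x)+q+\frac{\Lambda-\rho}2\|\cdot-x\|^2
\]
up to error $\eta$. The quadratic terms combine into one, so a step costs one inner call and one subproblem.

Algorithm~\ref{alg} takes ordinary prox-linear steps until one of them is short. From then on it keeps all previous quadratic terms and adds much heavier ones. The parameters are
\begin{equation}\label{eq:param}
\theta_k=2^{1-k-2^k},\quad e_k=\frac{\epsilon^2\theta_k^2}{10^4\rho},\quad\Lambda_k=\frac{16\rho e_k}{e_{k+1}},\quad K=\Big\lceil\log_2\log_2\Big(4+\frac\epsilon{\rho\delta}\Big)\Big\rceil.
\end{equation}

\begin{algorithm}[ht]
\caption{Accumulative Prox-Linear Method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x_0=0$ and the parameters \eqref{eq:param}.
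\Repeat
\State $\bar x\gets x_0$, then $x_0\gets\textsc{Step}(\bar x,0,4\rho,e_0/4)$
\Until{$\rho\|x_0-\bar x\|^2\le e_0/2$}
\State $q_0=2\rho\|\cdot-\bar x\|^2$
\For{$k=0,\dots,K-1$}
\State $x_{k+1}=\textsc{Step}(x_k,q_k,\Lambda_k,e_{k+1}/2)$
\State $q_{k+1}=q_k+\frac{\Lambda_k}2\|\cdot-x_k\|^2$
\EndFor
\State \textbf{return} $x_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $x^+=\textsc{Step}(x,q,\Lambda,\eta)$, $\Phi=f+q$ and $\Phi^+=\Phi+\frac\Lambda2\|\cdot-x\|^2$. Then
\begin{align}
\frac\Lambda4\|x^+-x\|^2&\le\Phi(x)-\Phi(x^+)+\eta,\label{eq:s1}\\
\Phi^+(x^+)-\inf\Phi^+&\le\rho\|x^+-x\|^2+\eta.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:model}, the minimized function lies between $\Phi^+-\rho\|\cdot-x\|^2$ and $\Phi^+$. This gives \eqref{eq:s2}. Since $\inf\Phi^+\le\Phi(x)$ and $\Lambda/2-\rho\ge\Lambda/4$, inequality \eqref{eq:s1} follows.
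\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:base} and~\ref{asm:pl}, Algorithm~\ref{alg} makes
\[
O\Big(\frac{\rho\Delta}{\epsilon^2}+\log\log\Big(4+\frac\epsilon{\rho\delta}\Big)\Big)
\]
inner calls and solves the same number of subproblems. There is a point $\hat x$ with $\|\hat x-x_K\|\le\delta$ and $\dist(0,\hat\partial f(\hat x))\le\epsilon$.
\end{theorem}
\begin{proof}
By \eqref{eq:s1}, every pass of the first loop except the last decreases $f$ by at least $e_0/4$. So there are at most $1+4\Delta/e_0$ passes, which proves the bound on the cost.

Put $\Phi_k=f+q_k$ and $r_k=\sqrt{e_k/\Lambda_k}$. From \eqref{eq:param} we have $e_{k+1}\le e_k/16$ and $\theta_k^2/\theta_{k+1}=2^{2-k}$, and therefore
\begin{equation}\label{eq:r}
r_k=\frac{\epsilon\,\theta_{k+1}}{400\rho},\qquad r_{k+1}\le\frac{r_k}8,\qquad\rho r_k^2=\frac{e_{k+1}}{16},\qquad\Lambda_kr_k=0.16\,\epsilon\,2^{-k}.
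\end{equation}
We claim that
\begin{equation}\label{eq:inv}
\Phi_k(x_k)\le\inf\Phi_k+e_k\qquad(0\le k\le K).
\end{equation}
For $k=0$, this follows from \eqref{eq:s2} and the stopping rule. If it holds for $k$, then \eqref{eq:s1} gives
\begin{equation}\label{eq:len}
\|x_{k+1}-x_k\|^2\le\frac4{\Lambda_k}\Big(e_k+\frac{e_{k+1}}2\Big)\le6r_k^2.
\end{equation}
By \eqref{eq:s2}, the next gap is at most $6e_{k+1}/16+e_{k+1}/2\le e_{k+1}$. This proves \eqref{eq:inv}.

Let $\hat x$ minimize the continuous and coercive function $\Phi_K+\frac{\Lambda_K}2\|\cdot-x_K\|^2$. Comparing with $x_K$ and using \eqref{eq:inv}, we get
\[
\|\hat x-x_K\|\le\sqrt2\,r_K\le\frac\epsilon\rho\,2^{-2^K}\le\delta.
\]
By \eqref{eq:r} and \eqref{eq:len}, $\|\hat x-x_k\|\le\sqrt6\sum_{j\ge k}r_j\le3r_k$ for $0\le k\le K$. Also,
\[
\|\hat x-\bar x\|\le3r_0+\sqrt{\frac{e_0}{2\rho}}\le\frac\epsilon{100\rho}.
\]
Since $\hat x$ minimizes the sum of $f$ and a smooth function,
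\[
\xi:=4\rho(\bar x-\hat x)+\sum_{k=0}^K\Lambda_k(x_k-\hat x)\in\hat\partial f(\hat x).
\]
Finally, \eqref{eq:r} gives $\|\xi\|\le0.04\,\epsilon+0.48\,\epsilon\sum_{k\ge0}2^{-k}=\epsilon$.
\end{proof}

\begin{remark}\label{rem:cost}
The subproblem is convex when $h$ is convex. For the objective $h_2(g_2(x))-h_1(g_1(x))$ of~\cite{YLY}, with $h_2$ convex and $h_1$ a maximum of $\ell$ affine functions, it splits into $\ell$ convex subproblems. Theorem~\ref{thm:upper} then gives $f'(\hat x;v)\ge-\epsilon\|v\|$ for all $v$, which is approximate directional stationarity. For general $h$ and Lipschitz $g$, a grid search in the row space of $\nabla g(x)$ solves the subproblem with $e^{C\min\{m,d\}}$ values of $h$, where $C$ does not depend on the dimensions. So the exponential cap on outer calls in Theorem~\ref{thm:lower}(a) cannot be removed.
\end{remark}

\subsection{Lower bound}
\begin{theorem}\label{thm:lower2}
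There is a universal $c>0$ such that the following holds for $\delta\le\epsilon/\rho$ and $\epsilon^2\le c\rho\Delta$. Suppose a randomized algorithm knows $h$ completely and, on every instance satisfying Assumption~\ref{asm:base}, returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$. Then its worst-case number of inner calls is
\[
\Omega\Big(\frac{\rho\Delta}{\epsilon^2}+\log\log\Big(4+\frac\epsilon{\rho\delta}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Let $\phi$ have a $\rho$-Lipschitz gradient, with $\phi(0)=0$ and $\phi\ge-\Delta$. It is an instance of \eqref{eq:prob} with $g=\phi/L_h$ and $h(y)=\max\{L_hy,-\Delta\}$. Its $(\delta,\epsilon)$-Goldstein stationary points have gradient norm at most $2\epsilon$. By~\cite[Theorem 2]{CDHS}, a randomized algorithm needs $\Omega(\rho\Delta/\epsilon^2)$ derivative queries to find such a point with probability above $1/2$. This gives the first term.

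For the second term we use a root-finding problem. Let $s_1$ be a small universal constant and $s_{k+1}=s_k^4$. Draw independent $\omega_k$ uniformly from $[0,s_k^3]$. Put $c_k=\omega_1+\dots+\omega_k$, with $c_0=0$, and
\[
\varphi(x)=x-\sum_{k\ge1}\omega_k\Big(1-\chi\Big(\frac{x-c_{k-1}}{s_k}\Big)\Big).
\]
For small $s_1$ we have $\varphi'\ge1/2$, $|\varphi''|\le1$ and $|\varphi(0)|\le1$. Since $|c_\infty-c_{k-1}|\le2s_k^3\le s_k/2$, the unique root of $\varphi$ is $c_\infty$. All terms with index above $k$ are supported within distance $2s_{k+1}$ of $c_k$.

Simulate the algorithm by answering its $k$th query from the first $k$ terms, and treat the output as a last query. The $k$th query is independent of $\omega_k$. So it lies within $2s_{k+1}$ of $c_k$ with probability at most $4s_{k+1}/s_k^3=4s_k$. With probability at least $9/10$, this never happens. In that case the simulation is exact, and the output after $T$ calls is farther than $s_{T+2}=s_1^{4^{T+1}}$ from the root.

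Now take $\ell=4\epsilon/\rho$, $g(x)=\beta\ell^2\varphi(x/\ell)$ and $h=L_h|\cdot|$. The gap is at most $16\epsilon^2/\rho\le\Delta$. On each side of the root, $f'$ has constant sign and modulus at least $2\epsilon$. So a Goldstein stationary point must lie within $\delta$ of the root. This forces $\ell s_{T+2}<\delta$, that is, $T\ge\log_4\log(\ell/\delta)-O(1)$. The first term absorbs the additive constant.
\end{proof}

\end{document}
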